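# How Many Residual Independence Tests Decide a Conditional Independence? Nearly Tight Bounds for Linear Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

We study how many unconditional independence tests are needed to decide one conditional independence (CI) $x\perp\!\!\!\perp y\mid Z$ in an acyclic linear structural equation model with non-Gaussian noise of finite variance. Zhang, Zhou, Guan and Huan (2019) stated that, under faithfulness, one test on two regression residuals is enough. We disprove this with a faithful four-variable model, with i.i.d. noise, in which two adjacent variables have independent residuals.

We then find the worst-case number of tests up to logarithmic factors. We consider procedures that know the covariance matrix of $(x,y,Z)$ and receive exact yes/no answers about the independence of linear combinations of these variables. Let $m=|Z|$. Under faithfulness, $O(m^3)$ tests on least-squares residuals suffice, and $\Omega(m^3/\log^3 m)$ tests are necessary, even with randomization and arbitrary linear combinations. If faithfulness is assumed only for statements among $x$, $y$ and $Z$, the number lies between $2^m/48$ and $m^22^m$ for $m\ge3$.

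**Key Words and Phrases:** Causal discovery, conditional independence test, independent residual, faithfulness, query complexity

## 1 INTRODUCTION

Constraint-based causal discovery reads a graph off the CI relations of a distribution [13]. CI is much harder to test than unconditional independence, and without assumptions no valid test has nontrivial power for continuous data [9]. It is therefore attractive to use a structural model to replace each CI test by a few unconditional tests.

Zhang, Zhou, Guan and Huan [20] proposed a reduction that uses a single test. Their method, ReCIT, regresses $x$ and $y$ on $Z$ and tests whether the two residuals are independent. Theorem 3 of Reference [20] states that this is equivalent to $x\perp\!\!\!\perp y\mid Z$ in every faithful linear non-Gaussian model.

In this work, we ask how short such a reduction can be. One direction of that theorem is correct: under faithfulness, CI implies independent least-squares residuals. The other direction fails (Theorem 1), because conditioning on $Z$ can couple two independent residuals. The coupling may pass through a long chain of dependences inside $Z$, which becomes visible only when $Z$ is orthogonalized in a suitable order. The cost of a correct reduction comes from finding that order.

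We count exact yes/no independence tests between linear combinations of $x$, $y$ and the $m$ variables in $Z$. The covariance matrix, and hence every least-squares regression, is free. The graph may contain further nodes, which the procedure does not use, as in ReCIT. The worst-case bounds are as follows.

| Faithfulness is assumed for | Tests necessary | Tests sufficient |
|---|---|---|
| all nodes of the graph | $\Omega(m^3/\log^3m)$ (Theorem 3) | $m\binom{m+2}{2}$ (Theorem 2) |
| only $x$, $y$ and $Z$, with $m\ge3$ | $2^m/48$ (Theorem 4) | $m^22^m$ (Theorem 4) |

The upper bounds are deterministic and use only least-squares residuals. The lower bounds allow adaptive randomized procedures and arbitrary linear combinations. They do not cover procedures that use nonlinear regression or numerical higher-order statistics.

Section 2 discusses earlier work. Section 3 gives the counterexample and the correct structural criterion. Section 4 presents the cubic algorithm. Section 5 proves the remaining bounds, and Section 6 concludes.

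## 2 RELATED WORK

References [5] and [21] give sufficient conditions for CI of the forms $x-f(Z)\perp\!\!\!\perp(y,Z)$ and $x-f(Z)\perp\!\!\!\perp(y-g(Z),Z)$. Reference [3] tests two residuals in additive noise models, under assumptions on the causal role of $Z$. References [19, 20] remove those assumptions in the linear case, and Reference [18] develops an independence test specialized to linear combinations.

In Reference [7], the authors stress that faithfulness differs from *covariance-faithfulness*, under which partial correlations vanish only at d-separations. Their faithful linear example has two adjacent variables that are uncorrelated but dependent, so an independence test still detects the edge. In our example the independence test misses it too.

Independence tests on linear combinations are also used to learn causal orders [6, 10, 14] and latent structure [16]. Our algorithm borrows successive residualization from References [6, 10]. It maintains sets closed under ancestors, as do the CI-based methods of References [4, 11]. Those two works count the CI tests needed to learn a graph or part of one, whereas we count the unconditional tests needed to answer one CI query.

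Our contributions relative to this literature are twofold:

(1) *Lower bounds.* We know of no earlier nontrivial lower bound on the number of tests in a residual-based reduction.

(2) *Exact reductions.* We give procedures that are correct wherever $Z$ lies in the graph and that nearly attain the lower bounds.

## 3 MEASURING CONDITIONAL INDEPENDENCE BY LINEAR FORMS

A *model* is a directed acyclic graph (DAG) with equations
$$a=\sum_{b\in pa(a)}\beta_{ab}\,b+\varepsilon_a .$$
The noise terms are independent, centered and non-Gaussian, with finite positive variances. The model is *faithful* if, for all nodes $a,b$ and all sets $S$ of other nodes, $a\perp\!\!\!\perp b\mid S$ implies that $S$ d-separates $a$ and $b$.

Fix nodes $x,y$ and a set $Z$ of $m\ge1$ other nodes, and put $O=\{x,y\}\cup Z$. The model is *$O$-faithful* if the same implication holds whenever $a$, $b$ and $S$ lie in $O$.

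Write $L(S)$ for the linear span of a set of nodes. A *form* is an element of $L(O)$. We use covariance as the inner product $\langle\cdot,\cdot\rangle$. Let $r(a\mid S)$ be the least-squares residual of $a$ on $S$, and put $r_x=r(x\mid Z)$ and $r_y=r(y\mid Z)$. Reference [20] denotes residuals using conditional expectations but computes them by least squares. Theorem 1 covers both readings.

A *tester* receives the covariance matrix $\Sigma$ of $O$. It adaptively chooses pairs of nonzero forms and is told whether each pair is independent. It then accepts or rejects $x\perp\!\!\!\perp y\mid Z$. Formally, for each $\Sigma$ it is a probability distribution over binary decision trees, and its cost is their maximum depth. Let $Q(m)$ be the least cost of a tester that is correct with probability at least $2/3$ on every faithful model. Define $Q_O(m)$ in the same way for $O$-faithful models.

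We use the following known results.

**Darmois–Skitovich theorem [1, 12].** If two linear combinations of finitely many independent random variables are independent, then every variable with a nonzero coefficient in both is Gaussian.

**Characterizations of d-separation.** The following are equivalent:

(1) $S$ d-separates $a$ and $b$;

(2) $S$ separates $a$ and $b$ in the moral graph of the smallest ancestral set containing $\{a,b\}\cup S$ [8];

(3) the partial covariance of $a$ and $b$ given $S$ vanishes for all edge coefficients and all positive noise variances [13, Chapter 3].

The *support* of a linear combination of nodes is the set of nodes whose noise terms occur in it with nonzero coefficient. The support of a subspace is the union of the supports of its elements. By the Darmois–Skitovich theorem, two forms are independent exactly when their supports are disjoint.

A combination of several forms with independent Gaussian coefficients almost surely has the union of their supports as its support. A randomized tester can therefore simulate an independence test between two *vectors* of forms by one scalar test, so our lower bounds cover vector tests as well.

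We also use the elementary implication
$$(U_1,C_1)\perp\!\!\!\perp(U_2,C_2)\ \Longrightarrow\ U_1\perp\!\!\!\perp U_2\mid(C_1,C_2).\tag{1}$$

All our examples need faithfulness together with prescribed second moments, and the next lemma supplies both. For fixed edge coefficients, call a triple $(a,b\mid S)$ *forced* if its partial covariance vanishes for all positive noise variances.

**Lemma 1.** *Fix a DAG with at least two nodes, its edge coefficients, and numbers $\sigma_a>0$. There is a non-Gaussian finite mixture of Gaussians $\mu$, with mean zero, variance one and positive density, such that the following holds. If $\varepsilon_a=\sigma_a\xi_a$ with the $\xi_a$ i.i.d. from $\mu$, then $a\perp\!\!\!\perp b\mid S$ holds only for forced triples.*

*Proof.* Number the nodes $1,\dots,N$. Partial covariances are rational functions of the noise variances. We can therefore choose $\tau_1,\dots,\tau_N>0$ such that, at the variances $\sigma_i^2\tau_i$, only forced triples have zero partial covariance. Choose reals $\gamma_1,\dots,\gamma_N$ that are linearly independent over the countable field generated by the edge coefficients and the $\sigma_i$. Draw the $\xi_i$ independently from
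$$\mu_t=\frac1N\sum_{k=1}^N\mathcal N(t\gamma_k,\tau_k).$$

Fix a triple that is not forced, and write the vector $(a,b,S)$ as $\sum_iA_i\xi_i$. The matrix with columns $A_i$ has full row rank. The density $p_t$ of this vector is an average of Gaussian densities indexed by the maps $\kappa:\{1,\dots,N\}\to\{1,\dots,N\}$. The term for $\kappa$ has mean $tc_\kappa$ and covariance $C_\kappa$, where
$$c_\kappa=\sum_i\gamma_{\kappa(i)}A_i,\qquad C_\kappa=\sum_i\tau_{\kappa(i)}A_iA_i^{T}.$$

Suppose $c_\kappa=c_{\rm id}$. Linear independence gives $\sum_{i:\kappa(i)=k}A_i=A_k$ for every $k$. Let $I=\{i:A_i\ne0\}$. The $|I|$ disjoint sets $\kappa^{-1}(k)$, $k\in I$, all meet $I$, so each meets it exactly once. Thus $\kappa$ permutes $I$, with $A_{\kappa(i)}=A_i$ for $i\in I$, and hence $C_\kappa=C_{\rm id}$.

It follows that, as $t\to\infty$, the function $p_t(tc_{\rm id}+\cdot)$ converges pointwise to a positive multiple of the density of $\mathcal N(0,C_{\rm id})$. For a continuous density $p$, CI requires
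$$p(a,b,s)\,p(a',b',s)=p(a,b',s)\,p(a',b,s)$$
at all arguments. The limit violates this identity because its partial covariance is nonzero. So $p_t$ violates it for all large $t$.

There are finitely many triples, so one large $t$ serves for all of them. For large $t$ the law $\mu_t$ is non-Gaussian, since its variance diverges while the maximum of its density stays bounded below. Standardizing $\mu_t$ changes each node by an invertible affine map, which preserves all CI relations. □

**Theorem 1.** *There is a faithful model on four nodes $u,x,y,z$, with i.i.d. non-Gaussian noise of positive density, in which $x\to y$ is an edge and*
$$x-\mathbb E(x\mid z)\ \perp\!\!\!\perp\ y-\mathbb E(y\mid z).$$
*Both conditional expectations are linear. In particular, the residuals are independent although $x\perp\!\!\!\perp y\mid z$ fails.*

*Proof.* Take the complete DAG with equations
$$u=\varepsilon_1,\qquad x=-u+\varepsilon_2,\qquad y=u+\tfrac12x+\varepsilon_3,\qquad z=u+\tfrac12x+y+\varepsilon_4 .$$
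Then $z=\varepsilon_1+\varepsilon_2+\varepsilon_3+\varepsilon_4$. For i.i.d. noise, $\mathbb E(\varepsilon_i\mid z)=z/4$, so $\mathbb E(x\mid z)=0$ and $\mathbb E(y\mid z)=z/2$. The residuals are $\varepsilon_2-\varepsilon_1$ and $(\varepsilon_3-\varepsilon_4)/2$, which are independent.

To see that no triple is forced, use the noise variances $(2,1,1,2)$. The covariance matrix $C$ of $(u,-x,2y,z)$ then satisfies
$$C=\begin{pmatrix}2&2&2&2\\2&3&1&1\\2&1&7&5\\2&1&5&6\end{pmatrix},\qquad 8C^{-1}=\begin{pmatrix}24&-14&-2&-4\\-14&11&1&2\\-2&1&3&-2\\-4&2&-2&4\end{pmatrix}.$$
Neither matrix has a zero entry, which handles conditioning sets of sizes zero and two. For size one, consider $C_{ij}C_{kk}-C_{ik}C_{jk}$ with $i<j$ both different from $k$. For $k=1,2,3,4$ these values are $(-2,-2,6)$, $(4,4,14)$, $(12,4,2)$ and $(10,2,1)$, all nonzero. Lemma 1 with all $\sigma_a=1$ now gives a faithful model. □

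Even with exact tests, Algorithm 1 of Reference [20] deletes the true edge $x\to y$ of this model once conditioning sets of size one are allowed.

A correct criterion must separate the conditioning variables as well as the residuals. A *split* is a decomposition $L(Z)=W_A\oplus W_B$ such that $\mathbb Rr_x+W_A$ and $\mathbb Rr_y+W_B$ have disjoint supports. Either summand may be zero.

The *innovations* of an ordered list $z_1,\dots,z_k$ are the residuals $r(z_i\mid z_1,\dots,z_{i-1})$. The order is *causal* if no member is an ancestor of an earlier member. The next lemma is close to Tian's decomposition of linear models into confounded components [15].

**Lemma 2.** *In every model the following hold.*

(a) *If a split exists, then $x\perp\!\!\!\perp y\mid Z$.*

(b) *If $Z$ d-separates $x$ and $y$, then a split exists.*

(c) *Let $P\subseteq Z$ and $L(P)=W'\oplus W''$, where the summands have disjoint supports. Then each innovation of a causal order of $P$ lies in $W'$ or in $W''$.*

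*Proof.* Part (a) follows from (1), since $x-r_x$ and $y-r_y$ are functions of $Z$.

For (b), restrict the DAG to $O$ and its ancestors. Let $X$ be the component of $x$ in the moral graph after $Z$ is deleted. Let $A$ consist of $X$ and the children of its nodes, and let $B$ contain the remaining nodes. Then $A\setminus Z=X$ and $y\in B$. A node and its parents form a clique of the moral graph. Hence every parent outside $Z$ belongs to the same class, $A$ or $B$, as its child.

Start from the equation of $a\in O$ and repeatedly substitute the equations of nodes outside $Z$. This writes $a$ as a combination of its proper ancestors in $Z$ plus a form $\tilde a$ supported in the class of $a$. By triangularity, the $\tilde z$ with $z\in Z$ form a basis of $L(Z)$. Let $W_A$ and $W_B$ be spanned by those with $z\in A$ and $z\in B$, respectively. Since $\tilde x$ is orthogonal to $W_B$, the residual $r_x$ equals $\tilde x$ minus its projection on $W_A$. So $r_x$ is supported in $A$, and likewise $r_y$ is supported in $B$.

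For (c), let $z$ be last in the order. The space $L(P\setminus\{z\})$ consists exactly of the elements of $L(P)$ whose support omits $z$. It therefore contains one of the summands, say $W''$. The last innovation is orthogonal to $W''$, so it lies in $W'$. Moreover,
$$L(P\setminus\{z\})=\bigl(W'\cap L(P\setminus\{z\})\bigr)\oplus W'',$$
and induction finishes the proof. □

**Remark 1.** In an $O$-faithful model, CI is thus equivalent to the existence of a split, and it implies $r_x\perp\!\!\!\perp r_y$. If the model is also covariance-faithful, ReCIT is correct, but then the partial correlation alone decides CI. Independence tests can add population-level information only when the partial correlation vanishes. For d-connected variables this happens on a null set of coefficients and variances. Any lower bound must use such models, and ours do.

## 4 CI TESTING AND CAUSAL DISCOVERY BASED ON LAYERED RESIDUALS

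By Lemma 2, the innovations of a causal order of $Z$ reveal a split whenever one exists. Algorithm 1 learns as much of that order as it needs.

**Theorem 2.** *In every faithful model, Algorithm 1 with exact tests decides $x\perp\!\!\!\perp y\mid Z$ correctly. It uses at most $m\binom{m+2}{2}$ tests, each between two least-squares residuals. Hence $Q(m)\le m\binom{m+2}{2}$.*

> **ALGORITHM 1: CI testing by layered residuals**
>
> 1. Start with the single layer $Z_1=Z$.
> 2. For the current layers $Z_1,\dots,Z_k$, put $P_0=\emptyset$ and $P_i=Z_1\cup\dots\cup Z_i$. Put $v_z=r(z\mid P_{i-1})$ for $z\in Z_i$, and $v_x=r_x$, $v_y=r_y$.
> 3. Test all pairs. Let $\Gamma$ be the graph on $O$ that joins $a$ and $b$ when $v_a$ and $v_b$ are dependent.
> 4. For each $i$ and each $w\in O\setminus Z_i$, let $D_i(w)$ be the set of $z\in Z_i$ joined to $w$ by a path of $\Gamma$ whose interior vertices, if any, lie in $P_{i-1}$.
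> 5. If some $D_i(w)$ is neither empty nor all of $Z_i$, choose one such set. Replace $Z_i$ by the layer $Z_i\setminus D_i(w)$ followed by the layer $D_i(w)$, and return to line 2.
> 6. Accept if and only if $x$ and $y$ lie in different components of $\Gamma$.

*Proof.* There are at most $m-1$ refinements, so line 3 is run at most $m$ times. The $v_z$ form a basis of $L(Z)$. If the algorithm accepts, the components of $\Gamma$ give a split, and CI holds. It remains to show that CI leads to acceptance.

*Step 1: the layers respect the causal order.* Call $P\subseteq Z$ *initial* if it contains every ancestor in $Z$ of each of its members. We show that all the $P_i$ remain initial. It is enough to show that $D_i(w)$ contains every descendant in $Z_i$ of each of its members.

Put $P=P_{i-1}$. Let $K$ be the component of $w$ in the subgraph of $\Gamma$ induced on $P\cup\{w\}$, and let $F$ be the union of the supports of the $v_a$ with $a\in K$. The basis $\{v_a:a\in P\}$ gives a decomposition $L(P)=W'\oplus W''$, with $W'$ supported in $F$ and $W''$ supported outside $F$. A node $z\in Z_i$ belongs to $D_i(w)$ exactly when the support of $v_z$ meets $F$.

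We claim that, for $z\in Z_i$,
$$z\in D_i(w)\iff\text{some }u\in F\text{ has a directed path to }z\text{ with no node in }P.\tag{2}$$
Paths of length zero are allowed.

Suppose there is no such path. Substituting the equations of nodes outside $P$ writes $z$ as an element of $L(P)$ plus a form $\tilde z$ supported outside $F$. Then $v_z$ is $\tilde z$ minus its projection on $W''$, so it is supported outside $F$.

Conversely, suppose that such a path exists but $v_z$ is supported outside $F$. Since $P$ is initial, $\varepsilon_z$ occurs in no element of $L(P)$. It therefore occurs in $v_z$, and so $u\ne z$. Let $A$ be the set of proper ancestors of $u$. Conditioning on $P\cup A$ is the same as conditioning on $W'$, $W''$ and the noise terms of $A$. Each of these is supported entirely inside or entirely outside $F$. By (1), $\varepsilon_u\perp\!\!\!\perp v_z\mid P\cup A$, and hence
$$u\perp\!\!\!\perp z\mid P\cup A .$$
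But the directed path from $u$ to $z$ avoids $P\cup A$, which contradicts faithfulness. This proves (2).

A directed path that starts in $Z_i$ cannot enter the initial set $P$. So the right side of (2) passes from $z$ to its descendants in $Z_i$, as required.

*Step 2: the final layers reveal the split.* Suppose that CI holds. By faithfulness and Lemma 2, there is a split $W_A\oplus W_B$. By Step 1, some causal order of $Z$ lists the final layers consecutively. Let $f_i$ be the first member of $Z_i$ in this order. Then $v_{f_i}$ is an innovation, so it lies in $W_A$ or in $W_B$. Give the whole layer $Z_i$ the corresponding color, $A$ or $B$. Give $x$ color $A$ and $y$ color $B$, and put $\Lambda=\{x,y,f_1,\dots,f_k\}$.

We show by induction on $i$ that every edge of $\Gamma$ inside $P_i\cup\Lambda$ joins vertices of the same color. For $i=0$ this follows from the split.

For the inductive step, let $w\in P_{i-1}\cup\Lambda$ have a color different from that of $Z_i$. By the induction hypothesis, no path from $f_i$ to $w$ has its interior in $P_{i-1}$. Thus $f_i\notin D_i(w)$. Since the algorithm has stopped refining, $D_i(w)=\emptyset$, and in particular $w$ has no neighbor in $Z_i$. This completes the induction.

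Taking $i=k$ shows that $x$ and $y$ lie in different components. □

In the model of Theorem 1, $\Gamma$ is the path $x-z-y$, and the algorithm correctly rejects. In general, if all nodes of a faithful model are observed and the tests are exact, then the PC algorithm [13] with Algorithm 1 as its CI test returns the correct Markov equivalence class. Each call also gives directional information: by Step 1, no variable is an ancestor of a variable in an earlier layer.

## 5 WORST-CASE PERFORMANCE EVALUATION

We now bound the performance of every tester. Following Yao's method [17], we fix the tester's random bits and average over a family of models. The models in each family share one covariance matrix.

### 5.1 Models with a Prescribed Covariance Matrix

Let $\Sigma$ be a positive definite matrix indexed by $O$ in which $x$ and $y$ have zero partial covariance given $Z$. Inner products and residuals below are computed from $\Sigma$. Choose an order of $Z$, let $\eta_z$ be the innovation of $z$, and put $\eta_x=r_x$ and $\eta_y=r_y$. These forms are an orthogonal basis of $L(O)$. Let $\Delta$ be their diagonal Gram matrix. A form $v$ *touches* a node $a$ if $\langle v,\eta_a\rangle\ne0$, and it touches a set if it touches some member.

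Given an undirected graph $H$ on $O$, build a *link model* as follows.

- Direct an edge from each $z\in Z$ to every later member of $Z$ and to $x$ and $y$. Use the regression coefficients that define the $\eta_a$, omitting edges with coefficient zero.
- For each edge $ab$ of $H$, add two root nodes, each with children $a$ and $b$. The product of a root's two edge coefficients is positive for one root and negative for the other.

Thus $\eta_a$ equals $\varepsilon_a$ plus a weighted sum of the added parents of $a$. The model gives $O$ covariance $\Sigma$ exactly when it gives $\eta$ covariance $\Delta$.

**Lemma 3.** (a) *As the positive noise variances vary, the covariance matrices of $\eta$ form an open subset of the space of symmetric matrices whose off-diagonal entries vanish outside $H$. This subset contains $\Delta$.*

(b) *Forms $v$ and $w$ are dependent if and only if some node touched by $v$ equals, or is adjacent in $H$ to, some node touched by $w$.*

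*Proof.* The map from variances to that space of matrices is linear and onto, and hence open. To attain $\Delta$, give each pair of roots small variances in the ratio that cancels their off-diagonal contribution. Then use the $\varepsilon_a$ to complete the diagonal. This proves (a).

For (b), note that $\varepsilon_a$ occurs in a form exactly when the form touches $a$. If the two touched sets are disjoint, then a root occurs in both forms exactly when its edge of $H$ joins those sets. □

Once variances giving covariance $\Sigma$ have been fixed, we always choose the noise by Lemma 1.

### 5.2 Effect of the Size of Z under Faithfulness

We hide a long chain in a random order of $Z$. The next lemma bounds the chance of guessing a form that reveals the next part of the chain. Its second part uses the standard uniqueness argument for sparse representations [2].

**Lemma 4.** *Let $b_1,\dots,b_k$ be a basis of a Euclidean space, and suppose that no square submatrix of its Gram matrix is singular. Let $1\le s\le k/4$. Order the basis uniformly at random, and let $E$ be the span of the first $s$ and the last $s$ Gram–Schmidt vectors. For every fixed $v\neq0$,*
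$$\Pr(v\text{ is orthogonal to }E)\le2^{-s},\qquad\Pr(v\in E)\le s/k .$$

*Proof.* Let $b_1^*,\dots,b_k^*$ be the dual basis. The space $E$ is spanned by the $b_i$ in the first $s$ positions and the $b_i^*$ in the last $s$ positions. Any $k$ of the $2k$ vectors $b_i,b_i^*$ are linearly independent, because their determinant in the dual basis is, up to sign, a minor of the Gram matrix.

Hence $v$ is orthogonal to at most $k-1$ of these vectors. It is therefore orthogonal to fewer than half of the $b_i$, or to fewer than half of the $b_i^*$. This gives the first bound.

Since $4s\le k$, there is at most one way to express $v$ with nonzero coefficients using at most $2s$ of these vectors. If there is none, then $v\notin E$. Otherwise, fix one vector in that expression. The event $v\in E$ requires this vector to be among those chosen to span $E$, which has probability $s/k$. □

**Theorem 3.** *There is a constant $c>0$ such that $Q(m)\ge c\,m^3/\log^3m$ for all sufficiently large $m$. The bound already holds for faithful models with $O(m\log m)$ nodes whose noise terms are rescaled i.i.d. variables with a smooth positive density.*

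*Proof.* *Step 1: the covariance matrix.* Put $x=\alpha^TZ+r_x$ and $y=\beta^TZ+r_y$, where $r_x$ and $r_y$ have variance one and are orthogonal to each other and to $Z$. Choose a positive definite covariance matrix $\Sigma_Z$ and vectors $\alpha,\beta$ so that the upper triangular entries of $\Sigma_Z$ and the entries of $\alpha,\beta$ are algebraically independent over $\mathbb Q$. This fixes $\Sigma$.

Every minor of $\Sigma_Z$ is nonzero, because it is an integer polynomial in the entries that is nonzero at the Hilbert matrix. Every minor of a Schur complement of $\Sigma_Z$ is a ratio of two such minors, so it is nonzero too.

For any order of $Z$, the regression coefficients and innovation variances are $m(m+1)/2$ numbers that generate the same field as the entries of $\Sigma_Z$. They are therefore algebraically independent, jointly with $\alpha$ and $\beta$. In every link model we can then choose the root coefficients so that *all* edge coefficients are algebraically independent.

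A partial covariance vanishes exactly when a certain covariance minor vanishes, and this minor is an integer polynomial in the edge coefficients and variances. For a forced triple, algebraic independence makes it the zero polynomial, so the triple is a d-separation. By Lemma 1, these link models are faithful.

*Step 2: the two models.* Put
$$n=\lfloor m/2\rfloor,\qquad s=\lceil2\log_2n\rceil,\qquad N=\lfloor n/(8s)\rfloor,\qquad J=2N,$$
and take $m$ large enough that $N\ge1$. Divide $Z$ into two fixed pools $Z^1$ and $Z^2$, each of size at least $n$. Order the pools independently and uniformly at random, and place $Z^1$ before $Z^2$.

For $d\in\{1,2\}$, put $R_1^d=Z^d$. For $1\le j\le J$, let the *shell* $S_j^d$ consist of the first $s$ and the last $s$ members of $R_j^d$, and put $R_{j+1}^d=R_j^d\setminus S_j^d$. Each $R_j^d$ has at least $n/2\ge4s$ members. Also put $S_0^1=\{x\}$ and $S_0^2=\{y\}$.

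In the graph $H^{\rm yes}$, each shell is a clique. In addition, for $0\le j<J$, the shell $S_j^1$ is completely joined to $S_{j+1}^2$, and $S_j^2$ is completely joined to $S_{j+1}^1$. The graph $H^{\rm no}$ has these edges and also joins $S_J^1$ completely to $S_J^2$. Both graphs have $O(Js^2)=O(m\log m)$ edges.

Every edge of $H^{\rm yes}$ preserves the parity of $j+d$. So $x$ and $y$ lie in different components, the link model has a split, and CI holds. The graph $H^{\rm no}$ contains a path from $x$ to $y$ through $Z$. In the DAG this becomes a path on which roots alternate with colliders in $Z$. The path is active given $Z$, so CI fails by faithfulness.

*Step 3: a given test is unlikely to be informative.* Let $\mathcal D_j$ record the members and positions of shells $1,\dots,j-1$ in both pools. Given $\mathcal D_j$, the orders of $R_j^1$ and $R_j^2$ are independent and uniform.

The set $R_j^d$ is consecutive in the order. If $P$ is the set of variables before it, then its innovations span the space with basis $\{r(z\mid P):z\in R_j^d\}$. This basis is determined by $\mathcal D_j$, and by Step 1 it satisfies the hypothesis of Lemma 4. A form touches $R_j^d$ exactly when its projection on this space is nonzero.

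Fix $1\le j<J$. Define a graph $H_j$ as follows. Keep the edges among shells $0,\dots,j-1$, join $S_{j-1}^d$ completely to $R_j^{3-d}$ for both $d$, and make $R_j^1\cup R_j^2$ a clique. Then
$$H^{\rm yes}\subseteq H^{\rm no}\subseteq H_j .$$
The *default answer* to a test is the answer that Lemma 3(b) gives for $H_j$. It is determined by the test and $\mathcal D_j$.

Call a test $(v,w)$ *lucky at $j$* if at least one of the following holds:

(i) for some $d$ and some $i\in\{j,j+1\}$, one of $v,w$ touches $R_i^d$ but not $S_i^d$;

(ii) one of $v,w$ touches $S_j^1$ but not $R_{j+1}^1$, and the other touches $S_j^2$ but not $R_{j+1}^2$.

Whether a given test is lucky at $j$ is determined by $\mathcal D_{j+2}$. Apply Lemma 4 to the projections of $v$ and $w$, conditioning on $\mathcal D_i$ for (i) and using the independence of the two pools for (ii). For every test determined by $\mathcal D_j$, we obtain
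$$\Pr(\text{lucky at }j\mid\mathcal D_j)\le8\cdot2^{-s}+2\left(\frac{2s}{n}\right)^2\le p,\qquad p:=\frac{16s^2}{n^2}.\tag{3}$$

A test that is not lucky receives the default answer in both models. By the inclusions above, it suffices to check that dependence under $H_j$ implies dependence under $H^{\rm yes}$. Since (i) fails, a form that touches $R_j^d$ also touches $S_j^d$. This settles every case except the one where, say, $v$ touches $R_j^1$ and $w$ touches $R_j^2$.

In that case $v$ touches $S_j^1$ and $w$ touches $S_j^2$. Since (ii) fails, $v$ touches $R_{j+1}^1$ or $w$ touches $R_{j+1}^2$. Since (i) fails, $v$ then touches $S_{j+1}^1$ or $w$ touches $S_{j+1}^2$. Either way, an edge of $H^{\rm yes}$ joins the two touched sets.

*Step 4: adaptivity.* Put $q=\lfloor1/(10p)\rfloor$, which is positive for large $m$. Suppose that a tester has cost at most $Nq/2$, and fix its random bits.

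Simulate the tester in the $N$ stages $j=1,3,\dots,J-1$. In stage $j$, give default answers until a test is lucky at $j$. Then move to stage $j+2$ and consider the same test again there. If the last stage is left in this way, stop and say that the tester *escapes*. If it does not escape, the simulation is its true run on both models, so it gives the same verdict on both.

Whether stage $j$ is entered, and the transcript on entry, are determined by $\mathcal D_j$. So is the sequence of tests that the tester would then make if it kept receiving default answers. Call the stage *short* if it is entered and then left at one of its first $q$ tests. By (3) and a union bound, each stage is short with probability at most $qp\le1/10$.

A stage that is left but is not short answers at least $q$ tests. Escape therefore requires at least $N/2$ short stages. By Markov's inequality, this has probability at most $1/5$.

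Now average over the random bits. The error probabilities on the two random models sum to at least $4/5$, so on some fixed model the error probability is at least $2/5>1/3$. Hence $Q(m)>Nq/2=\Omega(n^3/s^3)$. □

**Remark 2.** Theorem 1 of Reference [20] offers a sufficient condition for CI that uses $2m+1$ tests: the residuals are independent, and each $z\in Z$ is independent of at least one of them. Link models show that this condition is not sufficient either. Take $\Sigma=I$, let $H$ be the path $x-z_1-z_2-y$, and use algebraically independent root coefficients. The condition holds by Lemma 3. The model is faithful as in Step 1, and CI fails as in Step 2.

### 5.3 Effect of Weakening the Faithfulness Condition

The proof of Theorem 2 applies faithfulness to a node $u$ that may lie outside $O$. If that is not allowed, no tester has polynomial cost.

**Theorem 4.** *For every $m\ge3$,*
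$$2^m/48\le Q_O(m)\le m^22^m .$$
*The upper bound is achieved by a deterministic tester that uses only least-squares residuals.*

*Proof.* *Upper bound.* For a basis of $L(P)$, consider the graph that joins dependent basis elements. Call the spans of its components the *blocks* of the basis. Call the blocks of the innovations of a causal order the *atoms* of $P$.

By Lemma 2(c), every block of every basis is a sum of atoms. So no basis has more blocks than there are atoms, and equality holds only when its blocks are the atoms. In particular, the atoms do not depend on the causal order chosen.

Put $\mathcal B(\emptyset)=\emptyset$, and process the nonempty sets $P\subseteq Z$ by increasing size. Let $\mathcal B(P)$ be a basis with the most blocks among
$$\mathcal B(P\setminus\{z\})\cup\{r(z\mid P\setminus\{z\})\},\qquad z\in P .$$
This takes $|P|(|P|-1)$ new tests.

By induction, the blocks of $\mathcal B(P)$ are the atoms of $P$. Indeed, let $z$ be last in a causal order of $P$. Its residual forms one block together with the atoms of $P\setminus\{z\}$ whose supports it meets, and leaves the other atoms unchanged. The same happens in the innovation basis, so this candidate attains the maximum.

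Finally, add $r_x$ and $r_y$ to $\mathcal B(Z)$, using $2m+1$ more tests, and accept if they lie in different components. Acceptance exhibits a split. Conversely, CI and $O$-faithfulness give a split, and each atom lies in one of its summands, so the tester accepts. The total cost is $m(m-1)2^{m-2}+2m+1\le m^22^m$.

*Lower bound, Step 1: the covariance matrix.* Write $Z=Z_0\cup\{t_1,t_2,t_3\}$ with $Z_0=\{z_1,\dots,z_{m-3}\}$. Take
$$\Sigma_Z=I+\lambda\lambda^T,\qquad\lambda_{z_i}=2^i,\qquad\lambda_{t_1}=\lambda_{t_2}=\lambda_{t_3}=1 .$$
For $P\subseteq Z$, put
$$\theta_P=\Bigl(1+\sum_{z\in P}\lambda_z^2\Bigr)^{-1},\qquad g_P=\theta_P\sum_{z\in P}\lambda_z\,z .$$
For $a\in Z\setminus P$ we have $r(a\mid P)=a-\lambda_ag_P$. These residuals have covariance matrix $I+\theta_P\lambda\lambda^T$, restricted to $Z\setminus P$. Hence no partial covariance within $Z$ vanishes.

Define $x$ and $y$ from vectors $\alpha,\beta$ as in Theorem 3. Choose these vectors so that $(x,y\mid Z)$ is the only triple in $O$ with zero partial covariance. This is possible because each other partial covariance is a nonzero rational function of $(\alpha,\beta)$, as the following choices show.

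- For two members of $Z$, take $\alpha=\beta=0$.
- For $x$ and $z\in Z$, take $x=z+r_x$ and $y=r_y$. The case of $y$ and $z$ is symmetric.
- For $x$ and $y$ given a set that omits some $z\in Z$, take $x=z+r_x$ and $y=z+r_y$.

By Lemma 1, the only CI within $O$ that can hold in our models is $x\perp\!\!\!\perp y\mid Z$.

*Step 2: exponentially many candidate splits.* For each $P\subseteq Z_0$, order $Z$ as $P,t_1,t_2,t_3,Z_0\setminus P$. Writing $\theta=\theta_P$, we have
$$\eta_{t_1}=t_1-g_P,\qquad(1+2\theta)\,\eta_{t_3}=(1+2\theta)t_3-\theta t_1-\theta t_2-g_P .$$
Put $u_1=t_3-t_1$ and $u_2=2t_3-t_1-t_2$. The plane $B_P$ spanned by $\eta_{t_1}$ and $\eta_{t_3}$ is also spanned by $t_1-g_P$ and
$$n_P:=(1+2\theta)\,\eta_{t_3}-\eta_{t_1}=u_1+\theta_Pu_2 .$$

For $P\subseteq Z_0$ the numbers $\theta_P$ are distinct, so no two of the $n_P$ are proportional. Furthermore,
$$B_P\cap B_{P'}=\{0\}\qquad\text{for }P\ne P'.\tag{4}$$
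To see this, suppose $a(t_1-g_P)+bn_P=a'(t_1-g_{P'})+b'n_{P'}$ for scalars $a,b,a',b'$. Summing the coefficients of $t_1,t_2,t_3$ gives $a=a'$. Comparing coefficients on $Z_0$ gives $a=0$, because $g_P\neq g_{P'}$. Then $b=b'=0$.

*Step 3: the models.* To *attach* a form $u\in L(Z)$ to a link model, add two roots $h_+$ and $h_-$ of equal small variance $\delta$. Give $h_\pm$ the edge coefficient $\langle\eta_a,r_y\pm u\rangle$ into each $a\in O$, omitting edges with coefficient zero. Then $h_\pm$ has coefficient $\langle v,r_y\pm u\rangle$ in any form $v$.

For $a\ne b$, the two roots add $2\delta\langle\eta_a,u\rangle\langle\eta_b,u\rangle$ to the covariance of $\eta_a$ and $\eta_b$. Suppose that the nodes touched by $u$ form a clique of $H$. By Lemma 3(a), for small $\delta$ the other variances can then be adjusted to restore $\Sigma$. We choose the noise by Lemma 1 after this adjustment.

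The model $\mathcal M_P$ uses the order from Step 2. Its graph $H$ consists of a clique on $O\setminus\{t_1,t_3,y\}$, the edge $t_1t_3$ and the isolated vertex $y$. We attach $n_P$.

In $\mathcal M_P$, a path from $x$ to $y$ that uses an edge within $O$ is blocked at the tail of that edge, which is a non-collider in $Z$. No other path from $x$ to $y$ exists, because no added root has children both inside and outside $\{t_1,t_3,y\}$. So $Z$ d-separates $x$ and $y$. Thus $\mathcal M_P$ satisfies CI and is $O$-faithful.

The model $\mathcal M_*$ uses any order. Its graph $H$ consists of a clique on $O\setminus\{y\}$ and the isolated vertex $y$. We attach both $u_1$ and $u_2$.

We check that $(x,y\mid Z)$ is not forced in $\mathcal M_*$. Keep all coefficients fixed and increase the variance of one attached root. This makes $c_y=\operatorname{Cov}(\eta_Z,\eta_y)$ nonzero. By Lemma 3(a), we can also make $c_x=\operatorname{Cov}(\eta_Z,\eta_x)$ a small positive multiple of $c_y$ without changing the other covariances of $\eta$. The covariance of $\eta_x$ and $\eta_y$ stays zero. The partial covariance of $x$ and $y$ given $Z$ is then
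$$-c_x^T\operatorname{Cov}(\eta_Z)^{-1}c_y\ne0 .$$
Thus $\mathcal M_*$ has no CI within $O$, and it is $O$-faithful.

*Step 4: each test distinguishes $\mathcal M_*$ from at most two of the $\mathcal M_P$.* First consider a test between a form $v$ and a multiple of $r_y$. In every one of these models, the support of $r_y$ consists of $y$ and the attached roots. The answer is therefore "independent" exactly when $v$ is orthogonal to $r_y$ and to all attached forms. The answers in $\mathcal M_*$ and $\mathcal M_P$ can differ only if $v$ is orthogonal to $u_1+\theta_Pu_2$ but not to both $u_1$ and $u_2$. This holds for at most one $P$.

Now suppose that neither form is a multiple of $r_y$. In $\mathcal M_*$ both forms touch the clique, so they are dependent. If they are independent in $\mathcal M_P$, then one of them does not touch $O\setminus\{t_1,t_3,y\}$. The component of that form orthogonal to $r_y$ is nonzero and lies in $B_P$. By (4), this holds for at most two sets $P$.

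Consider a correct tester of cost $T$, with its random bits fixed. Its run on $\mathcal M_*$ is also its run on all but at most $2T$ of the $2^{m-3}$ models $\mathcal M_P$. Averaging over the random bits and a uniform $P$ gives
$$\frac23\le\frac13+\frac{2T}{2^{m-3}},$$
so $T\ge2^m/48$. □

## 6 CONCLUSION

In faithful linear non-Gaussian models, one residual independence test does not always decide CI. For testers that know the covariance matrix and make exact independence tests on linear forms in $x$, $y$ and $Z$, the worst-case number of tests is $m^3$ up to logarithmic factors. When faithfulness is required only among those variables, it is $2^m$ up to polynomial factors. In both settings, least-squares residuals come within these factors of the best that arbitrary linear forms and randomization can achieve.

Our results are stated at the population level. We have not closed the $\log^3m$ gap between Theorems 2 and 3, and we give no finite-sample guarantee for Algorithm 1.
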